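\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Esp}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\tilde{o}}

\title{\bf The exact order of the Bahadur remainder for expectiles of subordinated Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the size of the remainder in the Bahadur representation of sample expectiles of a subordinated Gaussian process with correlations $\rho(i)\sim\kappa|i|^{-\alpha}$. Coeurjolly and Kortas proved that, at a fixed level, it is $o_P(r_n)$, where $r_n$ is the rate of the linear term. We remove their condition on Hermite ranks and find the limit law of the remainder. Our main result concerns the supremum of the weighted remainder over \emph{all} levels $p\in(0,1)$. For a non-deterministic process with regular tails, its exact order is $r_n^2+\ell_n/n$, where $\ell_n$ is an explicit functional of the tails. This holds for every $\alpha$ and every Hermite rank. We give a necessary and sufficient condition for functional convergence at the rate $r_n^2$, an exact constant when light tails dominate, and a Poisson limit when a heavy tail dominates. The results are applied to expectile-based estimators of the Hurst exponent.
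\end{abstract}

\section{Introduction}

Expectiles were introduced by \citet{NP} as a least squares counterpart of quantiles. They are now common in risk measurement, and \citet{CK} used them to estimate the Hurst exponent of a fractional Brownian motion (fBm). The main theorem of the latter paper is a Bahadur representation. Let $h(Y_1),\ldots,h(Y_n)$ be observations subordinated to a stationary Gaussian process with hyperbolically decaying correlations. Then the error of the sample expectile of fixed level $p$ is a sample mean, of order $r_n$, plus a remainder $o_P(r_n)$. The Hermite rank of the score is assumed there to depend neither on the level nor on the location parameter, and the authors conjecture that this can be relaxed.

The first order theory has grown since. \citet{HK} and \citet{ZH} studied the expectile process of independent data on compact sets of levels. \citet{KZ} proved that the expectile functional is quasi-Hadamard differentiable, which yields representations for many dependent sequences. Long memory linear processes are treated by \citet{LZW}. They also cite another recent study of sample expectiles under short and long memory, which we know only through their account. Less is known about the remainder. \citet{LUW} computed second order biases, and \citet{LS} obtained the bound $O_P(1/n)$ on compact sets of levels for independent data. For heavy tails, levels close to one are studied by \citet{DGS} and, under mixing, by \citet{DPS}. For quantiles, in contrast, the exact size of the remainder over the whole range of levels has been known since \citet{Kiefer} and \citet{CR}; see \citet{CSW} for long memory. We are not aware of such a theorem for expectiles, even for independent observations.

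In this paper, we prove one. We first treat a fixed level, where we settle the conjecture of \citet{CK} and show that the normalized remainder converges to a product of two Gaussian or Hermite variables. This part is close in spirit to the expansions of M-estimators in \citet{KS}. We then find the exact order of the remainder uniformly on $(0,1)$. It results from a competition between the memory, which acts at central levels, and the tails. For example, take $h(y)=y^2$, the choice recommended by \citet{CK}, and short memory. The weighted remainder $B_n$ defined below is of order $1/n$ on compact sets of levels, whereas
$$
\frac{n}{\log\log n}\ \sup_{0<p<1}|B_n(p)|\ \stackrel{P}{\longrightarrow}\ 2 .
$$

Several ideas in the proof are borrowed. The remainder is written as an integral of the type used by \citet{Vervaat}. The iterated logarithm has the same origin as for the standardized empirical process \citep{Jaeschke}. The sample is coupled with a Poisson process by the soft local times of \citet{PT}; see also \citet{BGP}. Smoothing by conditioning on the past is used by \citet{Wu}, and Gaussian prediction theory is applied to Breuer--Major theorems by \citet{MPZ}.

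The paper is organized in the following way. Section 2 contains the two theorems, their proofs and some examples. Section 3 applies them to the estimation of the Hurst exponent.

\section{Bahadur remainders for subordinated Gaussian processes}

\subsection{Some notation}

Let $\{Y_i\}_{i\in\ZZ}$ be a centered stationary Gaussian process with variance 1. Throughout the paper its correlation function satisfies the following condition.

\medskip
\noindent\textbf{[C]}\quad $|i|^{\alpha}\rho(i)\to\kappa$ as $|i|\to\infty$, where $\alpha>0$ and $\kappa\in\RR$. If $\alpha\le1$, then $\kappa\neq0$ (and hence $\kappa>0$).
\medskip

Let $Y\sim\mathcal N(0,1)$, $X=h(Y)$ and $X_i=h(Y_i)$, with $\Esp X^2<\infty$. We write $\mu$, $F$ and $Q$ for the mean, distribution function and quantile function of $X$, and we put $\bar F=1-F$ and $\pi(t)=\Esp(X-t)^+$. The empirical versions based on $X_1,\ldots,X_n$ are $\bar X_n$, $F_n$, $\bar F_n$ and $\pi_n$. The expectile $E=E(p)$ is the root in $t$ of $\Esp[|p-\I_{X\le t}|(X-t)]=0$, and the sample expectile $\hE=\hE(p)$ is the root of the empirical equation. Both are continuous and nondecreasing in $p$. Set
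$$
\psi_p(x)=|p-\I_{x\le E}|(x-E),\qquad \psi_n(p)=\frac1n\sum_{i=1}^n\psi_p(X_i),\qquad D(p)=p\bar F(E)+(1-p)F(E).
$$
The Bahadur remainder and its weighted version are
$$
R_n(p)=\hE(p)-E(p)-\frac{\psi_n(p)}{D(p)},\qquad B_n(p)=D(p)R_n(p).
$$
The weight $D$ is the absolute slope of the estimating function. It plays the part of the density-quantile function in the theory for quantiles, and $D(p)\ge\min(p,1-p)$. Integrating the slope of the empirical estimating function between $E$ and $\hE$ gives
\begin{equation}\label{score}
\psi_n(p)=\int_E^{\hE}\big(p\bar F_n(t)+(1-p)F_n(t)\big)\,dt ,
\end{equation}
and therefore
\begin{equation}\label{ident}
B_n(p)=(2p-1)\int_E^{\hE}\big(F_n(t)-F(E)\big)\,dt .
\end{equation}

Let $H_j$ be the Hermite polynomials, with $\Esp H_j(Y)^2=j!$. For a square integrable $g$, put $c_j(g)=\Esp[g(Y)H_j(Y)]$ and $S_n(g)=n^{-1}\sum_{i=1}^n(g(Y_i)-\Esp g(Y))$. The Hermite rank of $g$ is the least $j\ge1$ with $c_j(g)\ne0$. Define
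$$
r_n(j)=\begin{cases} n^{-1/2}&\text{if }\alpha j>1,\\ (\log n/n)^{1/2}&\text{if }\alpha j=1,\\ n^{-\alpha j/2}&\text{if }\alpha j<1.\end{cases}
$$
By orthogonality,
\begin{equation}\label{var}
\Esp S_n(g)^2=\sum_{j\ge1}\frac{c_j(g)^2}{j!\,n^2}\sum_{i,i'=1}^n\rho(i-i')^j
\le C\sum_{1\le j\le1/\alpha}c_j(g)^2r_n(j)^2+\frac Cn\operatorname{Var}g(Y).
\end{equation}
We use the following classical results \citep{BM,DM,Taqqu,BT}.
\begin{itemize}
\item[(L1)] If $\alpha j>1$, then for functions $g$ of rank at least $j$ the variables $\sqrt nS_n(g)$ converge jointly to centered Gaussian variables, with variances $\sum_{l\ge j}\frac{c_l(g)^2}{l!}\sum_{i\in\ZZ}\rho(i)^l$.
\item[(L2)] If $\alpha j\le1$ and $g$ has rank at least $j$, then $S_n(g)=c_j(g)S_n(H_j)/j!+o_P(r_n(j))$, and $S_n(H_j)/r_n(j)$ converges in law to a variable $Z_j$ without atoms. It is Gaussian if $\alpha j=1$ and is a Hermite variable of order $j$ if $\alpha j<1$. The convergence is joint over the orders $j<1/\alpha$.
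\end{itemize}
In (L1), the sums $\sum_i\rho(i)^l$ are nonnegative. They tend to 1 as $l\to\infty$, because $|\rho(i)|<1$ for $i\neq 0$. Hence the limit variance in (L1) can vanish only if $g$ is almost everywhere a polynomial.

\subsection{The remainder at a fixed level}

Let $\tau_p$ be the Hermite rank of $\psi_p\circ h$. Let $\nu_p$ be the smaller of $\tau_p$ and the Hermite rank of $\I_{h\le E(p)}$. Nothing is assumed about ranks at other levels or locations.

\begin{theorem}\label{thm1}
Assume \textbf{[C]}, fix $p\in(0,1)$ and suppose that $F$ is continuous at $E=E(p)$.

$(i)$ Almost surely, $R_n(p)=o(1)\,\psi_n(p)$. In particular $R_n(p)=o_P(r_n(\tau_p))$.

$(ii)$ Suppose that $F$ has a derivative $f(E)\ge0$ at $E$. Put $g_1=\psi_p\circ h$ and $g_2=\I_{h\le E}+\frac{f(E)}{2D(p)}g_1$. Then
\begin{equation}\label{second}
R_n(p)=\frac{2p-1}{D(p)^2}\,S_n(g_1)S_n(g_2)+o_P\big(r_n(\tau_p)r_n(\nu_p)\big).
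\end{equation}
The pair $(S_n(g_1)/r_n(\tau_p),\,S_n(g_2)/r_n(\nu_p))$ has a limit in law $(\xi_1,\xi_2)$, so that
$$
\frac{R_n(p)}{r_n(\tau_p)r_n(\nu_p)}\stackrel{d}{\longrightarrow}\frac{2p-1}{D(p)^2}\,\xi_1\xi_2 .
$$
If $\nu_p<\tau_p$ and $\alpha\nu_p\le1\le\alpha\tau_p$, then $\xi_1$ and $\xi_2$ are independent. Otherwise their joint law is given by {\rm(L1)} or {\rm(L2)}.
\end{theorem}

\begin{proof}
Put $\Delta=\hE-E$ and $r=r_n(\tau_p)$. By \eqref{score}, $\psi_n(p)=D_n\Delta$, where $D_n\ge\min(p,1-p)$ is the average of $p\bar F_n+(1-p)F_n$ between $E$ and $\hE$. The process is ergodic since $\rho(i)\to0$. Thus $\psi_n(p)\to0$ and $\Delta\to0$ almost surely. The Glivenko--Cantelli theorem and the continuity of $F$ at $E$ give $D_n\to D(p)$. With \eqref{var}, this proves $(i)$ and $\Delta=O_P(r)$.

For $(ii)$, let $V_n(t)=(F_n-F)(t)-(F_n-F)(E)$. The integral in \eqref{ident} equals
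$$
\Delta\,(F_n-F)(E)+\tfrac12f(E)\Delta^2+o_P(r^2)+\int_E^{\hE}V_n(t)\,dt .
$$
Fix $T$ and let $|t-E|\le Tr$. Then $V_n(t)=\pm S_n(\I_A)$ for a set $A$ of Gaussian measure $O(r)$. H\"older's inequality gives $c_j(\I_A)=O(r^{1-\eps})$ for each $j$ and each $\eps>0$. Since $r\ge n^{-1/2}$, \eqref{var} gives, for small $\eps$ and uniformly in $t$,
$$
\Esp|V_n(t)|\le C\big(r^{1-\eps}r_n(1)+\sqrt{r/n}\big)=o(r).
$$
Hence $\int_{|t-E|\le Tr}|V_n|=o_P(r^2)$ for every $T$, and so $\int_E^{\hE}V_n=o_P(r^2)$. Now \eqref{second} follows from $(i)$ and from $(F_n-F)(E)=O_P(r_n(\nu_p))$.

Joint convergence follows from (L1) and (L2), unless $\nu_p<\tau_p$ and $\alpha\nu_p\le1\le\alpha\tau_p$. In that case $S_n(g_2)$ reduces to a multiple of $S_n(H_{\nu_p})$. By \eqref{var}, $S_n(g_1)/r$ is approximated in $L^2$, uniformly in $n$, by finitely many of its Hermite terms. These have orders $j\ge\tau_p$ and are asymptotically Gaussian. Write $S_n(H_j)/r_n(j)$ as a multiple Wiener integral with kernel $u_j$, and discard the orders whose limit variance is zero. For $j\ge\tau_p$, the nontrivial contractions of $u_j$ with itself tend to zero \citep{NuP}. So for $1\le i\le l<j$,
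$$
\|u_j\otimes_iu_l\|^2=\langle u_j\otimes_{j-i}u_j,\,u_l\otimes_{l-i}u_l\rangle\le\|u_j\otimes_{j-i}u_j\|\,\|u_l\|^2\to0 .
$$
By Theorem 1.4 of \citet{NNP}, normalized multiple integrals which converge separately, and whose mutual contractions tend to zero, converge jointly to independent limits. This ends the proof.
\end{proof}

Part $(i)$ is elementary. It contains Theorem 1 of \citet{CK} and the extension conjectured there, since $\tau_p$ is at least the infimum of the ranks over a neighborhood of $E$.

\begin{remark}
The rate in $(ii)$ is exact when $p\ne1/2$ and neither $\xi_1$ nor $\xi_2$ is degenerate. This holds at every $p\ne1/2$ for $h(y)=y$, $|y|^\beta$ and $\log|y|$. Indeed, $g_1$ and $g_2$ are not polynomials, and Gaussian integration by parts gives $c_{\tau_p}(g_2)=-f(E)c_{\tau_p}(g_1)/(2D(p))\ne0$. In general, if $\nu_p<\tau_p$ and $\alpha\nu_p\le1$, the rate is slower than the square of the first order rate.
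\end{remark}

\subsection{Main result}

To treat all levels at once, we need two more assumptions.

\medskip
\noindent\textbf{[N]}\quad The Gaussian process is non-deterministic: $\operatorname{Var}(Y_0\mid Y_i,\ i<0)>0$.

\medskip
\noindent\textbf{[T(h)]}\quad $X$ has a density $f$ which is positive and continuous on an open interval $\mathcal I$ and vanishes outside it. The functions
$$
a_+(s)=\frac{s}{f(Q(1-s))},\qquad a_-(s)=\frac{s}{f(Q(s))}
$$
are regularly varying at $0$ with indices $-\gamma_+$ and $-\gamma_-$, and $\gamma^*:=\max(\gamma_+,\gamma_-)<1/2$.
\medskip

Assumption \textbf{[N]} holds for every causal linear Gaussian process, and whenever the logarithm of the spectral density is integrable. Assumption \textbf{[T(h)]} is a von Mises condition, and $\gamma_\pm$ are the extreme value indices of the two tails. A finite variance already forces $\gamma^*\le1/2$. The function $h$ need not be monotone or continuous.

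Let $\tau$ be the least $j\ge1$ such that $\Esp[H_j(Y)\mid X]\ne0$, and put $r_n=r_n(\tau)$. Every square integrable function of $X$ has rank at least $\tau$. Under the assumption of constant rank made by \citet{CK}, $\tau$ is that rank. For $n\ge4$, define $\ell_n>0$ by
\begin{equation}\label{ell}
I_n(\ell_n)=1,\qquad\text{where}\quad I_n(y)=\int_{1/n}^{1/2}\Big(e^{-y/a_+(s)}+e^{-y/a_-(s)}\Big)\frac{ds}s .
\end{equation}
The sequence $\ell_n$ is increasing and depends only on $F$. We write $I_\infty(y)=\lim_nI_n(y)$.

Under \textbf{[T(h)]}, $E(\cdot)$ maps $(0,1)$ bijectively onto $\mathcal I$. By \eqref{ident}, $B_n$ extends continuously to $[0,1]$ with $B_n(0)=B_n(1)=0$. We shall see that $r_n^{-1}(F_n-F)$ converges to a continuous process $G$, whose law is given by (L1) or (L2). Put
\begin{equation}\label{limit}
\Lambda(p)=-\frac1{D(p)}\int|p-\I_{t\le E}|\,G(t)\,dt,\qquad
\mathcal B(p)=(2p-1)\Lambda(p)\Big(G(E)+\tfrac12f(E)\Lambda(p)\Big).
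\end{equation}

\begin{theorem}\label{thm2}
Assume \textbf{[C]}, \textbf{[N]} and \textbf{[T(h)]}.

$(i)$ The exact order of $\sup_{0<p<1}|B_n(p)|$ is
$$
r_n^2+\ell_n/n,
$$
in the sense that the ratio of these two quantities and its inverse are both $O_P(1)$.

$(ii)$ The process $r_n^{-2}B_n$ converges in law to $\mathcal B$ uniformly on compact subsets of $(0,1)$. It converges in law in $C[0,1]$ if and only if
\begin{equation}\label{iff}
\ell_n=o(nr_n^2)\qquad\text{or}\qquad I_\infty(y)<\infty\ \text{ for all }y>0 .
\end{equation}

$(iii)$ If $\ell_n/(nr_n^2)\to\infty$ and $\gamma^*=0$, then
$$
\frac n{\ell_n}\sup_{0<p<1}B_n(p)\stackrel{P}{\longrightarrow}1\qquad\text{and}\qquad\frac n{\ell_n}\inf_{0<p<1}B_n(p)\stackrel{P}{\longrightarrow}-1 .
$$

$(iv)$ If $\ell_n/(nr_n^2)\to\infty$, $\gamma:=\gamma_+>0$ and $a_-(s)=o(a_+(s))$ as $s\to0$, then
$$
\frac{n}{Q(1-1/n)}\sup_{0<p<1}|B_n(p)|\stackrel{d}{\longrightarrow}\sup_{k>0}|\mathcal P(k)|,\qquad
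\mathcal P(k)=\frac{kz_k}{1-\gamma}-k^{1-\gamma}-\Psi(k^{-\gamma}).
$$
Here $\Psi(z)=\sum_{j\ge1}(\Gamma_j^{-\gamma}-z)^+$, the $\Gamma_j$ are the successive points of a unit Poisson process on $(0,\infty)$, and $z_k$ is the positive root of $\Psi(z)=\gamma kz/(1-\gamma)$.
\end{theorem}

Since $\gamma^*<1/2$, \eqref{ell} gives $\ell_n=o(\sqrt n)$. In particular, $B_n(p)=o_P(r_n)$ holds uniformly on all of $(0,1)$. Some boundary cases, such as two equally heavy dominating tails, are not covered by $(ii)$--$(iv)$. For these we obtain the exact order but do not give a limit law.

The proof relies on a coupling. The variables $U_i=\bar F(X_i)$ are uniform on $(0,1)$. Let $\mathcal M_n=\sum_{i=1}^n\delta_{U_i}$, and write $|A|$ for the Lebesgue measure of $A$.

\begin{lemma}\label{coupling}
For each $n$, an extension of the probability space carries a unit Poisson process $\Pi$ on $(0,1)\times(0,\infty)$ such that the measures $\Pi_c=\Pi(\cdot\times(0,c])$ satisfy
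\begin{gather}
\Esp\,|\mathcal M_n-\Pi_n|(A)\le C\sqrt n\,|A|^{1/2+\delta_0}+C_\eps\,nr_n|A|^{1-\eps},\label{coupA}\\
\Esp\big[(\mathcal M_n-\Pi_{n+Tnr_n})^++(\Pi_{n-Tnr_n}-\mathcal M_n)^+\big]\big((0,1)\big)\le Cnr_n/T \label{coupB}
\end{gather}
for all Borel sets $A$, all $\eps>0$ and all $0<T<1/r_n$. The constants and $\delta_0>0$ do not depend on $n$.
\end{lemma}

\begin{proof}
Write $Y_i=\varrho Y_i'+\sigma\epsilon_i$, where $\varrho Y_i'$ is the prediction of $Y_i$ from its past, $Y_i'$ and $\epsilon_i$ are standard Gaussian, and $0\le\varrho<1$ by \textbf{[N]}. Let $d_i$ be the conditional density of $U_i$ given $(Y_j)_{j<i}$. Take independent standard exponential variables $e_i$, independent of the process, and put $L_i=\sum_{j=1}^ie_jd_j$. Then $\Esp L_n(u)=n$. We first show that
\begin{equation}\label{Ln}
\big(\operatorname{Var}L_n(u)\big)^{1/2}\le\sqrt n\,v_1(u)+nr_nv_2(u),
\end{equation}
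where $v_1\in L^q(0,1)$ for some $q>2$ and $v_2\in L^q(0,1)$ for all finite $q$.

If $\varrho=0$, then $d_i=1$ and this is clear. Let $\varrho>0$, and let $\mathcal K(y,y')=\sum_{j\ge0}\varrho^jH_j(y)H_j(y')/j!$ be Mehler's kernel. With $U=\bar F(X)$, we have $d_i(u)=d(u,Y_i')$, where $d(u,y')=\Esp[\mathcal K(Y,y')\mid U=u]$. The Hermite coefficients of $d(u,\cdot)$ are $\varrho^j\Esp[H_j(Y)\mid U=u]$. They vanish for $1\le j<\tau$, and as functions of $u$ they belong to every $L^q$ with $q<\infty$. By Mehler's formula, the Gaussian $L^2$ norm of $\mathcal K(y,\cdot)$ is
$$
(1-\varrho^4)^{-1/4}\exp\Big(\frac{\varrho^2y^2}{2(1+\varrho^2)}\Big).
$$
This function of $y$ has Gaussian moments of all orders $q<1+\varrho^{-2}$. By the inequalities of Minkowski and Jensen, $u\mapsto\|d(u,\cdot)\|_{L^2}$ therefore belongs to $L^q(0,1)$ for some $q>2$.

The correlation function $\rho'$ of the Gaussian process $Y'$ satisfies $\varrho^2\rho'(i)=\rho(i)-\sigma\Esp[Y_i\epsilon_0]$ for $i\ge1$. The last term is square summable by Bessel's inequality. Hence $\sum_{i,i'\le n}|\rho'(i-i')|^j\le C_jn^2r_n(j)^2$ for $j\ge2$. These sums decrease in $j$, so they are $O(n)$ uniformly in $j>\max(1,1/\alpha)$. Moreover $\operatorname{Var}\sum_{i\le n}Y_i'\le Cn^2r_n(1)^2$, because the $\epsilon_i$ are independent. Finally,
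$$
\operatorname{Var}L_n(u)=n\|d(u,\cdot)\|_{L^2}^2+\operatorname{Var}\sum_{i\le n}d(u,Y_i'),
$$
and expanding the last term as in \eqref{var} gives \eqref{Ln}.

Now let $\Pi$ consist of the $n$ points $(U_i,L_i(U_i))$ and of the points of an independent unit Poisson process which lie above the graph of $L_n$. This is the construction of \citet{PT} read backwards. To check that $\Pi$ is Poisson, take a measurable $\phi(u,z)\ge0$ which vanishes for large $z$, and set
$$
\Phi(L)=\exp\Big(-\int_0^1\!\!\int_{L(u)}^\infty(1-e^{-\phi})\,dz\,du\Big),\qquad
\chi(t)=\int_0^1d_i(u)\,e^{-\phi(u,L_{i-1}(u)+td_i(u))}\,du .
$$
Then $\Phi(L_{i-1}+td_i)=\Phi(L_{i-1})\exp(t-\int_0^t\chi)$, and $\chi(t)\to1$ as $t\to\infty$. Thus
$$
\Esp\big[e^{-\phi(U_i,L_i(U_i))}\Phi(L_i)\,\big|\,(Y_j,e_j)_{j<i}\big]=\Phi(L_{i-1})\int_0^\infty\chi(t)e^{-\int_0^t\chi}\,dt=\Phi(L_{i-1}).
$$
By iteration, $\Esp e^{-\Pi(\phi)}=\Phi(0)$, which is the Laplace functional of a unit Poisson process.

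For $c>0$, $(\mathcal M_n-\Pi_c)(A)$ is the number of sample points over $A$ with height above $c$, minus the number of added points over $A$ with height at most $c$. The second number has mean $\int_A\Esp(c-L_n)^+$. The difference has mean $(n-c)|A|$, so the first number has mean $\int_A\Esp(L_n-c)^+$. For $c=n$, \eqref{Ln} and H\"older's inequality give \eqref{coupA}. For $c=n\pm Tnr_n$, \eqref{Ln} and the inequality $(|x|-t)^+\le x^2/t$ give \eqref{coupB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $m_n=nr_n^2+\ell_n$. We use freely the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions \citep{BGT}.

\medskip
\noindent\emph{Step 1: central levels.}
For an interval $A$ and $c=n+Tnr_n$,
$$
\mathcal M_n(A)-n|A|\le\big(\Pi_c(A)-c|A|\big)+Tnr_n|A|+(\mathcal M_n-\Pi_c)^+\big((0,1)\big),
$$
and there is a similar lower bound with $c=n-Tnr_n$. We have $c\sim n$ and $nr_n\ge\sqrt n$. So Donsker's theorem for the Poisson process and \eqref{coupB}, with $T$ large, show that $r_n^{-1}(F_n-F)\circ Q$ is asymptotically equicontinuous. Its finite-dimensional laws converge by (L1) or (L2). Also $\Esp|F_n-F|\le Cr_n(F\bar F)^{1/2}$ by \eqref{var}, and $(F\bar F)^{1/2}$ is integrable since $\gamma^*<1/2$. Hence $r_n^{-1}(F_n-F)$ converges in law to a continuous process $G$, simultaneously for the uniform and the $L^1$ norms.

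Integration by parts gives $\psi_n(p)=-\int|p-\I_{t\le E}|(F_n-F)(t)\,dt$. By \eqref{score}, $r_n^{-1}(\hE-E)$ then converges to $\Lambda$, jointly with the empirical process and uniformly on compact subsets of $(0,1)$. Inserting this in \eqref{ident} proves the first assertion of $(ii)$.

\medskip
\noindent\emph{Step 2: there is a level $p$ such that $\mathcal B(p)\ne0$ almost surely.}
Suppose first that $\alpha\tau>1$. For $p\neq1/2$, $\mathcal B(p)$ is a nonzero multiple of the product of the Gaussian limits attached to the functions $g_1,g_2$ of Theorem~\ref{thm1}. It suffices to find $p\ne1/2$ for which neither is a polynomial. As a function of $x=h(y)$, each of them is affine and nonconstant on $(E(p),\infty)$ and has exactly one singular point, namely $E(p)$. Suppose that $g_1$ were a polynomial in $y$ for two such levels. These two polynomials would satisfy an affine relation on a set of positive measure, and hence everywhere. This is impossible, because the singular points differ and $f>0$ on $\mathcal I$. The same holds for $g_2$, so at most two levels $p\neq1/2$ are excluded.

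Suppose now that $\alpha\tau\le1$. Then $G=JZ_\tau/\tau!$, where $J(t)=\Esp[H_\tau(Y)\I_{X\le t}]$ is continuous and not identically zero. Let $\Lambda_J$ be given by \eqref{limit} with $J$ in place of $G$, and view it as a function of $t=E(p)\in\mathcal I$. Put
$$
J_0=\int J,\qquad A(t)=\int_{-\infty}^tJ-J_0F(t),\qquad N(t)=\Esp[(X-\mu)\I_{X>t}]>0 .
$$
The expectile equation reads $(2p-1)N(t)=(t-\mu)D(p)$, and $N'=-(t-\mu)f$. It follows that
\begin{equation}\label{ode}
\Lambda_J=\frac{(t-\mu)A}{N}-J_0,\qquad
\sqrt N\Big(\frac A{\sqrt N}\Big)'=J+\tfrac12f\Lambda_J-\tfrac12fJ_0 .
\end{equation}
The function $A/\sqrt N$ tends to zero at both ends of $\mathcal I$. At the right end, for instance, $N\ge(t-\mu)\bar F$, while $A=J_0\bar F+\Esp[H_\tau(Y)(X-t)^+]=o(\bar F^{1/2})$ by H\"older's inequality, since $X$ has a moment of some order larger than 2.

Assume that $(t-\mu)\Lambda_J\,(J+f\Lambda_J/2)\equiv0$. If $J_0=0$, then \eqref{ode} shows that $A^2/N$ is constant. So $A\equiv0$ and $J\equiv0$, a contradiction. If $J_0\ne0$, then Rolle's theorem and \eqref{ode} give an open interval, not containing $\mu$, on which $J+f\Lambda_J/2$ has the sign of $J_0$. On this interval $\Lambda_J=0$, so $J$ has the sign of $J_0$ and $A=J_0N/(t-\mu)$. Differentiating the last identity gives $J=-J_0N/(t-\mu)^2$, again a contradiction. As $Z_\tau\ne0$ almost surely, the claim follows.

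\medskip
\noindent\emph{Step 3: the sequence $\ell_n$.}
Let $a_n^*$ be the maximum of $a_+$ and $a_-$ on $[1/n,1/2]$. By \eqref{ell},
\begin{equation}\label{Iscale}
I_n(t\ell_n)\le e^{-(t-1)\ell_n/a_n^*}\quad\text{for }t\ge1,\qquad I_n(t\ell_n)\ge e^{(1-t)\ell_n/a_n^*}\quad\text{for }0<t\le1 .
\end{equation}
We also need three facts.
\begin{itemize}
\item[(a)] $a_n^*\le C\ell_n$.
\item[(b)] If $\gamma^*\le0$ and $\ell_n\to\infty$, then $a_n^*=o(\ell_n)$.
\item[(c)] If $\gamma^*>0$, then $\ell_n$ is of the same order as $\max_\pm a_\pm(1/n)$, and $a_\pm(k/n)\le C\ell_nk^{-\gamma^*/2}$ for $1\le k\le n/2$.
\end{itemize}
The functions $\log a_\pm$ are uniformly continuous in $\log s$ on $(0,1/2]$. So for large $n$, one of $a_\pm$ exceeds $ca_n^*$ on a subinterval of $[1/n,1/2]$ of logarithmic length 2. Then $1\ge2e^{-\ell_n/(ca_n^*)}$, which is (a). In (b) we may assume $a_n^*\to\infty$. The maximum is then attained at points $s_n\to0$ by a slowly varying function. For fixed $T$ and large $n$, this function exceeds $a_n^*/2$ on $[s_n,Ts_n]$. Thus $1\ge e^{-2\ell_n/a_n^*}\log T$, which gives (b). In (c), Potter's bounds give $a_\pm(k/n)\le Ck^{-\gamma^*/2}\max_\pm a_\pm(1/n)$. Hence $I_n(T\max_\pm a_\pm(1/n))<1$ for a large constant $T$. With (a), this proves (c).

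\medskip
\noindent\emph{Step 4: Gaussian approximation in a tail.}
In Steps 4 to 6 we treat the right tail and write $a=a_+$, $\gamma=\gamma_+$. The left tail is obtained by replacing $X$ by $-X$, which changes $B_n(p)$ into $-B_n(1-p)$. We index the levels by $s=\bar F(E(p))$, or by the real number $k=ns$.

Fix $\theta$ with $\max(\gamma^*,0)<\theta<1/2$. Fix $0<\delta<\min(\delta_0,1/4)$ such that $n^\delta r_n\to0$. Put $M(k)=\mathcal M_n((0,k/n))$, and let $\mathcal N(k)=\Pi_n((0,k/n))$, extended to a unit Poisson process on $(0,\infty)$. By \citet{KMT}, there is a Brownian motion $W$ with $\mathcal N(k)-k-W(k)=O(\log k)$ almost surely as $k\to\infty$. The law of $(\mathcal N,W)$ can be taken independent of $n$, and $\sup_{k>0}k^{-\theta}|\mathcal N(k)-k-W(k)|$ is finite. Apply \eqref{coupA} with $\eps=\delta/2$ to the intervals $(0,2^{-j})$, divide by $\sqrt n\,2^{-j(1/2+\delta)}+nr_n2^{-j(1-\delta)}$, and sum over $j$. We obtain variables $\Xi_n=O_P(1)$ such that, for all $0<k\le n$,
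$$
|M(k)-k-W(k)|\le\Xi_n\sqrt k\,\eta_k,\qquad \eta_k=k^{\theta-1/2}+s^\delta+\sqrt n\,r_ns^{1/2-\delta}.
$$
Define
$$
w_k(x)=\frac{M(kx)-kx}{\sqrt k},\qquad W_k(x)=\frac{W(kx)}{\sqrt k},\qquad\|w\|=\sup_{0<x\le2}x^{-\theta}|w(x)| .
$$
The powers of $k$ in $\sqrt k\,\eta_k$ lie in $[\theta,1]$, so that
\begin{equation}\label{wW}
\|w_k-W_k\|\le2\,\Xi_n\eta_k\qquad(0<k\le n/2).
\end{equation}

We call $K\le k\le n/K$ the \emph{intermediate zone}. We write $\ot(1)$ for a quantity whose supremum in absolute value over this zone tends to zero in probability when $n\to\infty$ and then $K\to\infty$. By (a), and because $a(s)s^{1-2\delta}\to0$,
\begin{equation}\label{eta}
a(s)\eta_k^2=\ot(m_n).
\end{equation}
In the zone, $\eta_k/\sqrt k\le2K^{-1/2}+n^\delta r_n$. Also $\|W_k\|=O(k^\eps)$ almost surely as $k\to\infty$, for each $\eps>0$. Hence
\begin{equation}\label{small}
(\eta_k+\|w_k\|)/\sqrt k=\ot(1).
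\end{equation}

Next, let $|\cdot|_*\le C\|\cdot\|$ be a seminorm which is a supremum of countably many linear forms. Let $\sigma_*^2$ be the supremum of the variances of these forms at $W$. Let $\mu_*=\Esp\sup_{1\le k\le2}|W_k|_*$, which is finite and satisfies $\sigma_*\le2\mu_*$. Let $2/n\le s_0\le1/2$ and $\bar a=\max_{[1/n,s_0]}a$. We claim that, for all $\eps,y>0$,
\begin{equation}\label{borell}
P\Big(\sup_{1/n\le s\le s_0}\sqrt{a(s)}\,|W_{ns}|_*>\mu_*\sqrt{\bar a}+\sigma_*\sqrt{2(1+\eps)y}\Big)\le C_\eps\int_{1/n}^{s_0}e^{-y/a(s)}\frac{ds}s .
\end{equation}
Indeed, cut $[1/n,s_0]$ into blocks, of logarithmic length between some $c_\eps>0$ and $\log2$, on which $a$ varies by a factor of at most $1+\eps$. By scaling and the Gaussian concentration inequality, the supremum of $|W_{ns}|_*$ over a block exceeds $\mu_*+\sigma_*\sqrt{2x}$ with probability at most $e^{-x}$. Take for $x$ the ratio of $(1+\eps)y$ to the maximum of $a$ on the block, and sum over the blocks. This gives \eqref{borell}. From \eqref{borell}, \eqref{Iscale} and (a),
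\begin{equation}\label{gauss}
P\Big(\sup_{1\le k\le n/2}a(s)|W_k|_*^2>T\mu_*^2\ell_n\Big)\to0\quad\text{as }T\to\infty,
\end{equation}
uniformly in $n$ and in the seminorm. Besides $\|\cdot\|$, we apply this to
$$
\operatorname{osc}_b(w)=\sup_{|x-1|\le b}|w(x)-w(1)|\qquad\text{and}\qquad\|w(\cdot\wedge b)\| .
$$
For both of these, $\mu_*\to0$ as $b\to0$, by dominated convergence.

\medskip
\noindent\emph{Step 5: intermediate levels.}
Put
$$
\mathsf Tw=\min(1,1-\gamma)\int_0^1w(x)x^{-\gamma-1}dx,\qquad\mathcal Q(w)=\tfrac12(\mathsf Tw)^2-w(1)\,\mathsf Tw ,
$$
so that $|\mathcal Q(w)|\le C\|w\|^2$. We prove that
\begin{equation}\label{inter}
nB_n(p)=a(s)\,\mathcal Q(W_k)+\ot(m_n).
\end{equation}
Let $\lambda=(1-p)/(2p-1)$. The expectile equation is $\lambda=\pi(E)/(E-\mu)$. We have $\pi(E)=\int_0^sa(u)du$ and $E=Q(1/2)+\int_s^{1/2}a(u)du/u$. By Karamata's theorem, as $s\to0$,
\begin{equation}\label{lambda}
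\pi(E)\sim\frac{sa(s)}{1-\gamma},\qquad\lambda=O(sa(s)),\qquad\frac\lambda s\to\frac{\max(\gamma,0)}{1-\gamma}.
\end{equation}
Substitute $t=E+a(s)y/\sqrt k$, and put $x_y=\bar F(t)/s$ and $\zeta=\sqrt k(\hE-E)/a(s)$. Then $n\bar F_n(t)=kx_y+\sqrt k\,w_k(x_y)$. For $t\in\mathcal I$ we have $y/\sqrt k=\int_{x_y}^1\frac{a(sx)}{a(s)}\frac{dx}x$. Therefore
\begin{equation}\label{xy}
1-x_y=(1+o(1))\,y/\sqrt k\qquad\text{as }y/\sqrt k\to0,\text{ uniformly in }s\le1/4 .
\end{equation}
Equation \eqref{score} can be written $\lambda(\bar X_n-\mu)+\pi_n(E)-\pi(E)=\int_E^{\hE}(\lambda+\bar F_n)$. After multiplication by $n/(a(s)\sqrt k)$ it becomes
\begin{equation}\label{zeta}
\frac{\lambda\sqrt k}{sa(s)}(\bar X_n-\mu)+\int_0^1w_k(x)\frac{a(sx)}{a(s)}\frac{dx}x=\int_0^\zeta\Big(\frac\lambda s+x_y+\frac{w_k(x_y)}{\sqrt k}\Big)dy .
\end{equation}
Below, the $O_P(1)$ terms are uniform in $k$ and $K$. The first term on the left is $O_P(1)\eta_k$, by \eqref{lambda} and $\sqrt k\,r_n\le\eta_k$. Since $\theta>\gamma$, Potter's bounds give $\int_0^1x^{\theta-1}|a(sx)/a(s)-x^{-\gamma}|\,dx\to0$. By \eqref{wW}, the left side of \eqref{zeta} is therefore
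$$
\int_0^1W_k(x)x^{-\gamma-1}dx+\ot(1)\|W_k\|+O_P(1)\eta_k ,
$$
which is $\ot(\sqrt k)$ by \eqref{small}. The integrand on the right of \eqref{zeta} is always positive. By \eqref{small} and \eqref{xy}, with high probability it exceeds $1/2$ for $|y|\le c\sqrt k$, where $c$ is a small constant. Hence $\zeta=\ot(\sqrt k)$, and the integrand equals $1+\lambda/s+\ot(1)$ between $0$ and $\zeta$. With \eqref{lambda}, we get
\begin{equation}\label{zeta2}
\zeta=\mathsf TW_k+\ot(1)\|W_k\|+O_P(1)\eta_k .
\end{equation}
The same substitution in \eqref{ident} gives
$$
\frac{nB_n(p)}{(2p-1)a(s)}=\int_0^\zeta\big(\sqrt k(1-x_y)-w_k(x_y)\big)dy .
$$
Fix $b\in(0,1)$. With high probability, $|x_y-1|\le b$ on the range of integration, throughout the zone. By \eqref{xy} and \eqref{wW}, the integral is then
$$
\tfrac12(1+\ot(1))\zeta^2-\zeta W_k(1)+O\big(|\zeta|(\operatorname{osc}_b(W_k)+\Xi_n\eta_k)\big).
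$$
Multiply by $(2p-1)a(s)$, note that $2p-1=1+\ot(1)$, and insert \eqref{zeta2}. By \eqref{gauss}, $a(s)\|W_k\|^2=O_P(\ell_n)$ uniformly, and $a(s)\operatorname{osc}_b(W_k)^2/\ell_n$ is uniformly small in probability when $b$ is small. Together with \eqref{eta}, this proves \eqref{inter}.

\medskip
\noindent\emph{Step 6: extreme levels.}
For every fixed $K$,
\begin{equation}\label{extreme}
\sup_{0<k\le K}n|B_n(p)|=O_P(a(1/n)).
\end{equation}
To see this we may enlarge $K$. Let $t_n=Q(1-2K/n)$. Since $\zeta=\ot(\sqrt k)$, we have $\hE\ge t_n$ at $k=K$ with probability as close to one as we wish. By monotonicity, $\hE\ge t_n$ then holds for all $k\le K$. Now $s(E-t_n)\le\pi(t_n)$ and $\hE-t_n\le\max_iX_i-t_n\le n\pi_n(t_n)$. So \eqref{ident} gives
$$
|B_n(p)|\le\pi_n(t_n)+s|\hE-E|\le(1+K)\pi_n(t_n)+\pi(t_n).
$$
The right side has mean $O(a(1/n)/n)$ by \eqref{lambda}, which proves \eqref{extreme}.

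Suppose in addition that $\gamma>0$. Let $q_n=Q(1-1/n)\sim a(1/n)/\gamma$, and define $\Psi$, $z_k$ and $\mathcal P$ from the points of $\mathcal N$. By \eqref{coupA}, $M$ and $\mathcal N$ coincide on any fixed bounded interval with probability tending to one. Thus $n\pi_n(q_nz)/q_n-\Psi(z)\to0$ in probability, uniformly for $z$ bounded away from 0. Uniformly in $0<k\le K$, we also have $n\lambda/k\to\gamma/(1-\gamma)$, $kE/q_n\to k^{1-\gamma}$ and $q_n/E\to k^\gamma$.

The sample expectile solves $\pi_n(\hE)=\lambda(\hE-\bar X_n)$, so $\hE/q_n-z_k\to0$ in probability for each $k>0$. This also holds at $k=0$, with $\hE=\max_iX_i$ and $z_0=\Gamma_1^{-\gamma}$. The convergence is uniform on $[0,K]$, because $\hE$ is monotone and $z_k$ is continuous in $k$. Finally, \eqref{ident} reads
$$
B_n(p)/(2p-1)=s(\hE-E)+\lambda(\hE-\bar X_n)-\pi_n(E).
$$
We conclude that
\begin{equation}\label{poisson}
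\sup_{0<k\le K}|nB_n(p)/q_n-\mathcal P(k)|\stackrel{P}{\longrightarrow}0 .
\end{equation}
Since $\mathcal P(k)\sim-k^{1-\gamma}$ as $k\to0$, we have $\sup_{k\le K}|\mathcal P(k)|>0$ almost surely.

\medskip
\noindent\emph{Step 7: a lower bound when $\gamma^*\le0$.}
Let $\inf_ny_n>0$ and $I_n(y_n)\to\infty$. We show that, for either sign, all $\eps>0$ and all $p_0\in(0,1/2)$,
\begin{equation}\label{lower}
P\Big(\sup_{p\notin[p_0,1-p_0]}\pm nB_n(p)\ge y_n-\eps m_n\Big)\to1 .
\end{equation}
Note that $y_n\le\ell_n$ for large $n$. A tail with $\gamma_\pm<0$ makes a bounded contribution to $I_n(y_n)$. By symmetry, and passing to subsequences, we may assume that $\gamma=\gamma_+=0$ and that $\int_{K/n}^{1/K}e^{-y_n/a(s)}ds/s\to\infty$ for every fixed $K$. For $\gamma=0$,
\begin{equation}\label{squares}
\mathcal Q(w)=\tfrac12\big(\mathsf Tw-w(1)\big)^2-\tfrac12w(1)^2 .
\end{equation}
The variables $\mathsf TW-W(1)=\int_0^1(\log(1/x)-1)\,dW(x)$ and $W(1)=\int_0^1dW(x)$ are independent and standard Gaussian.

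Put $w^b=w-w(\cdot\wedge b)$. Replacing $W$ by $W^b$ restricts these two stochastic integrals to $[b,1]$. Their covariance matrix tends to the identity as $b\to0$. Hence, for $\eps'\in(0,1)$ and small $b$, there is $c>0$ such that
$$
P\big(\pm\mathcal Q(W^b)>(1-\eps')x\big)\ge ce^{-x}\qquad(x\ge0).
$$
Consider the points $k_j=k_0b^{-j}$, $j\ge0$, which lie in the intermediate zone. The variables $\mathcal Q((W_{k_j})^b)$ are independent copies of $\mathcal Q(W^b)$, as they depend on the increments of $W$ over the non-overlapping intervals $[bk_j,k_j]$. By averaging over $k_0\in[K,K/b)$ with respect to $dk_0/k_0$, we can choose $k_0=k_0(n)$ so that $\sum_je^{-y_n/a(k_j/n)}\to\infty$. With probability tending to one, some $j$ then satisfies $\pm a(k_j/n)\mathcal Q((W_{k_j})^b)>(1-\eps')y_n$.

Furthermore, $|\mathcal Q(w)-\mathcal Q(w^b)|\le C\|w\|\,\|w(\cdot\wedge b)\|$. By \eqref{gauss}, if $b$ is small, removing the truncation costs at most $\eps'\ell_n$ with probability at least $1-\eps'$. Now \eqref{lower} follows from \eqref{inter}, on taking $K$ large and $\eps'$ small.

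\medskip
\noindent\emph{Step 8: conclusion.}
For fixed $K$, the interval $(0,1)$ splits into a compact central set, two intermediate zones and two extreme zones. On these sets, $n|B_n|$ is $O_P(nr_n^2)$ by Step 1, $O_P(\ell_n)+\ot(m_n)$ by \eqref{inter} and \eqref{gauss}, and $O_P(a_n^*)$ by \eqref{extreme}. With (a), this gives the upper bound in $(i)$.

Next, consider a subsequence along which $m_n=O(\ell_n)$, and suppose that $I_\infty(y)=\infty$ for some $y>0$. The latter is automatic if $\ell_n\to\infty$. We claim that, along this subsequence and for every $p_0$,
\begin{equation}\label{tail}
m_n^{-1}\sup_{p\notin[p_0,1-p_0]}n|B_n(p)|\quad\text{is bounded away from $0$ in probability,}
\end{equation}
with asymptotic bounds that do not depend on $p_0$. If $\gamma^*>0$, use (c) and \eqref{poisson} in the tail where $a_\pm(1/n)$ is larger. If $\gamma^*\le0$ and $\ell_n\to\infty$, use \eqref{lower} with $y_n=\ell_n/2$, which is allowed by (b) and \eqref{Iscale}. If $\gamma^*\le0$ and $\ell_n$ is bounded, use \eqref{lower} with $y_n=y$.

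Every subsequence has a further subsequence along which either $m_n=O(nr_n^2)$ or $m_n\sim\ell_n\to\infty$. The lower bound in $(i)$ follows from Step 2 in the first case and from \eqref{tail} in the second.

By Step 1, and since $B_n(0)=B_n(1)=0$, convergence in $C[0,1]$ is equivalent to the following property: $r_n^{-2}\sup_{p\notin[p_0,1-p_0]}|B_n(p)|\to0$ in probability as $n\to\infty$ and then $p_0\to0$. If \eqref{iff} fails, \eqref{tail} rules this out. If $\ell_n=o(nr_n^2)$, the property follows from the bounds at the start of this step. If $I_\infty(y)<\infty$ for all $y>0$, then $\ell_n$ is bounded, and $a_\pm(s)\to0$ as $s\to0$ by the uniform continuity used in Step 3. Then \eqref{borell} with $s_0=1/K$ gives $a_\pm(s)\|W_k\|^2=\ot(1)$, and the property follows from \eqref{inter} and \eqref{extreme}. This proves $(ii)$.

Under the assumptions of $(iii)$, $m_n\sim\ell_n$ and $a_n^*=o(\ell_n)$. So the central and extreme zones contribute $o_P(\ell_n)$ to $n|B_n|$. The intermediate zone of a tail with $\gamma_\pm<0$ contributes $O_P(1)+\ot(\ell_n)$, by \eqref{borell} and \eqref{inter}. In a tail with $\gamma_\pm=0$, apply \eqref{borell} with $y=(1+\eps)\ell_n$ to the two linear forms in \eqref{squares}, for which $\sigma_*=1$. By \eqref{Iscale},
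$$
\sup_{1\le k\le n/2}a(s)|\mathcal Q(W_k)|\le\big((1+\eps)^2+o(1)\big)\ell_n
$$
with probability tending to one. With \eqref{inter}, this gives the upper bounds in $(iii)$. The lower bounds are \eqref{lower} with $y_n=(1-\eps)\ell_n$.

Under the assumptions of $(iv)$, $m_n$, $\ell_n$ and $q_n$ have the same order. The central zone and the left extreme zone contribute $o_P(q_n)$ to $n|B_n|$. Both intermediate zones contribute $\ot(q_n)$, by \eqref{inter}, (c) and $\|W_k\|=O(k^\eps)$. Thus $(iv)$ follows from \eqref{poisson} on letting $K\to\infty$. The limit is finite by $(i)$.
\end{proof}

\subsection{Examples}

For the functions $h$ used in Hurst exponent estimation, Theorem~\ref{thm2} gives a limit in every case.

\begin{corollary}\label{cor}
Assume \textbf{[C]} and \textbf{[N]}, and let $h(y)=y$, $|y|^\beta$ $(\beta>0)$ or $\log|y|$.

$(i)$ Let $h=|\cdot|^\beta$. If $\alpha>1/2$ and $\beta\ge2$, or if $\alpha=1/2$ and $\beta\ge4$, then
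$$
\frac{n}{(2\log n)^{\beta/2-1}\log\log n}\ \sup_{0<p<1}|B_n(p)|\stackrel{P}{\longrightarrow}\beta .
$$

$(ii)$ If $h=\log|\cdot|$ and $\alpha>1/2$, then $\frac{n}{\log\log n}\sup_{0<p<1}|B_n(p)|\stackrel{P}{\longrightarrow}1$.

$(iii)$ In all the other cases, $r_n^{-2}B_n$ converges in law to $\mathcal B$ in $C[0,1]$.
\end{corollary}

\begin{proof}
Put $v=\log(1/s)$ and use Mills' ratio. For $h(y)=y$, we have $\tau=1$ and $a_\pm\sim(2v)^{-1/2}$. For $|y|^\beta$, we have $\tau=2$, $a_+\sim\beta(2v)^{\beta/2-1}$ and $a_-\sim cs^\beta$. For $\log|y|$, we have $\tau=2$, $a_+\sim1/(2v)$ and $a_-\to1$. In each case $\max_\pm a_\pm\sim cv^\eta$ for some $c>0$ and $\eta\in\RR$.

If $\eta<0$, then $I_\infty(y)<\infty$ for all $y>0$. If $\eta\ge0$, then $I_n(tc(\log n)^\eta\log\log n)$ tends to $0$ for $t>1$. It tends to infinity for $t<1$, as one sees by keeping only $v\in[(1-\eps)\log n,\log n]$. So $\ell_n\sim c(\log n)^\eta\log\log n$. It remains to compare $\ell_n$ with $nr_n^2$ and to apply Theorem~\ref{thm2}.
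\end{proof}

As a heavy-tailed example, let $h$ be increasing with $\bar F(t)=t^{-1/\gamma}$ for $t\ge1$, where $0<\gamma<1/2$. Then $\tau=1$ and $\ell_n$ is of order $n^\gamma$, so the uniform remainder has exact order $n^{-\min(\alpha,1-\gamma)}$. Theorem~\ref{thm2}$(ii)$ gives convergence in $C[0,1]$ when $\alpha<1-\gamma$, and Theorem~\ref{thm2}$(iv)$ applies when $\alpha>1-\gamma$. The transition thus takes place strictly inside the long memory range.

\section{Application to the estimation of the Hurst exponent}

We recall the estimators of \citet{CK}. An fBm with Hurst exponent $H\in(0,1)$ is observed at times $1,\ldots,n$. It is filtered by the dilations, by factors $m=1,\ldots,M$ with $M\ge2$, of a finite filter of order $\nu\ge2$. The $m$th output has the form $\sigma_0m^HY_i^m$, where $\sigma_0>0$ and $Y^m$ is a stationary Gaussian process with variance 1. The estimator $\widehat H^{\log}(p)$ is the least squares slope, against $\log m$, of the sample expectiles of the logarithms of the absolute outputs. The estimator $\widehat H^\beta(p)$ is $1/\beta$ times the slope of the logarithms of the sample expectiles of their $\beta$th absolute powers.

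Let $\omega_m$ be the regression weights, so that $\sum_m\omega_m=0$ and $\sum_m\omega_m\log m=1$. Let $\hE_m$ and $\psi_{n,m}$ be computed from the variables $h(Y_i^m)$, with $h=\log|\cdot|$ or $h=|\cdot|^\beta$ respectively. By equivariance,
\begin{equation}\label{H}
\widehat H^{\log}(p)-H=\sum_m\omega_m\big(\hE_m(p)-E(p)\big),\qquad
\widehat H^\beta(p)-H=\frac1\beta\sum_m\omega_m\log\frac{\hE_m(p)}{E(p)} .
\end{equation}
\citet{CK} prove asymptotic normality for fixed $p$, but they select $p$ from the data in their simulations. The next result covers any selection rule which converges to an interior level. Put $\mathcal L_n(p)=\sum_m\omega_m\psi_{n,m}(p)/D(p)$.

\begin{proposition}
$(i)$ We have
$$
\sup_{0<p<1}D(p)\,\big|\widehat H^{\log}(p)-H-\mathcal L_n(p)\big|=O_P\Big(\frac{\log\log n}n\Big).
$$

$(ii)$ Uniformly on compact subsets of $(0,1)$,
$$
\widehat H^{\log}(p)-H=\mathcal L_n(p)+O_P(1/n),\qquad\widehat H^\beta(p)-H=\frac{\mathcal L_n(p)}{\beta E(p)}+O_P(1/n).
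$$

$(iii)$ Let $\widehat p_n$ be random levels converging in probability to a constant $p\in(0,1)$. Then, for both estimators, $\sqrt n(\widehat H(\widehat p_n)-H)$ has the same Gaussian limit as $\sqrt n(\widehat H(p)-H)$.
\end{proposition}

\begin{proof}
Each $Y^m$ satisfies \textbf{[C]} with $\alpha=2\nu-2H>2$ \citep{Coeur}. Its spectral density at $x\in[-\pi,\pi]$ is a positive multiple of $|P_m(x)|^2\sum_{j\in\ZZ}|x+2\pi j|^{-2H-1}$, where $P_m$ is a nonzero trigonometric polynomial. The logarithm of this function is integrable, so \textbf{[N]} holds.

Now $(i)$ follows from \eqref{H} and Corollary~\ref{cor}$(ii)$. Part $(ii)$ follows from the first assertion of Theorem~\ref{thm2}$(ii)$ and Taylor's formula for the logarithm, since $\hE_m-E=O_P(n^{-1/2})$ uniformly on compact sets. By Step 1 of the proof of Theorem~\ref{thm2}, $\sqrt n\,\mathcal L_n$ is tight in the space of continuous functions on any compact subinterval of $(0,1)$. Hence $\sqrt n(\widehat H(\widehat p_n)-\widehat H(p))\to0$ in probability, which gives $(iii)$.
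\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem[Bai and Taqqu(2013)]{BT}
S.~Bai and M.~S. Taqqu. Multivariate limit theorems in the context of long-range dependence. \emph{J. Time Series Anal.}, 34:717--743, 2013.

\bibitem[de Bernardini et~al.(2018)]{BGP}
D.~F. de Bernardini, C.~Gallesco, and S.~Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. \emph{Stochastic Process. Appl.}, 128, 2018. arXiv:1610.02532.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Breuer and Major(1983)]{BM}
P.~Breuer and P.~Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 13:425--441, 1983.

\bibitem[Coeurjolly(2001)]{Coeur}
J.-F. Coeurjolly. Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.}, 4:199--227, 2001.

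\bibitem[Coeurjolly and Kortas(2011)]{CK}
J.-F. Coeurjolly and H.~Kortas. Expectiles for subordinated Gaussian processes with applications. arXiv:1107.0540, 2011.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1978)]{CR}
M.~Cs\"org\H{o} and P.~R\'ev\'esz. Strong approximations of the quantile process. \emph{Ann. Statist.}, 6:882--894, 1978.

\bibitem[Cs\"org\H{o} et~al.(2006)]{CSW}
M.~Cs\"org\H{o}, B.~Szyszkowicz, and L.~Wang. Strong invariance principles for sequential Bahadur--Kiefer and Vervaat error processes of long-range dependent sequences. \emph{Ann. Statist.}, 34:1013--1044, 2006.

\bibitem[Daouia et~al.(2020)]{DGS}
A.~Daouia, S.~Girard, and G.~Stupfler. Tail expectile process and risk assessment. \emph{Bernoulli}, 26:531--556, 2020.

\bibitem[Davison et~al.(2020)]{DPS}
A.~C. Davison, S.~A. Padoan, and G.~Stupfler. Tail risk inference via expectiles in heavy-tailed time series. arXiv:2004.04078, 2020.

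\bibitem[Dobrushin and Major(1979)]{DM}
R.~L. Dobrushin and P.~Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. verw. Gebiete}, 50:27--52, 1979.

\bibitem[Holzmann and Klar(2016)]{HK}
H.~Holzmann and B.~Klar. Expectile asymptotics. \emph{Electron. J. Stat.}, 10:2355--2371, 2016.

\bibitem[Jaeschke(1979)]{Jaeschke}
D.~Jaeschke. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.}, 7:108--115, 1979.

\bibitem[Kiefer(1970)]{Kiefer}
J.~Kiefer. Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}, pages 299--319. Cambridge University Press, 1970.

\bibitem[Koml\'os et~al.(1976)]{KMT}
J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. verw. Gebiete}, 34:33--58, 1976.

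\bibitem[Koul and Surgailis(1997)]{KS}
H.~L. Koul and D.~Surgailis. Asymptotic expansion of M-estimators with long-memory errors. \emph{Ann. Statist.}, 25:818--850, 1997.

\bibitem[Kr\"atschmer and Z\"ahle(2017)]{KZ}
V.~Kr\"atschmer and H.~Z\"ahle. Statistical inference for expectile-based risk measures. \emph{Scand. J. Stat.}, 44:425--454, 2017.

\bibitem[Lee et~al.(2018)]{LUW}
T.-H. Lee, A.~Ullah, and H.~Wang. The second-order asymptotic properties of asymmetric least squares estimation. Working paper, University of California, Riverside, 2018.

\bibitem[Lee et~al.(2026)]{LZW}
Y.~Lee, J.~Zummo, and W.~B. Wu. Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030, 2026.

\bibitem[Lu and Song(2026)]{LS}
H.~Lu and X.~Song. Tuning-free tests for treatment effect heterogeneity via expectile processes. arXiv:2610.25986, 2026.

\bibitem[Mansanarez et~al.(2026)]{MPZ}
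P.~Mansanarez, G.~Poly, and G.~Zheng. Breuer--Major--Donsker invariance principle. arXiv:2607.11469, 2026.

\bibitem[Newey and Powell(1987)]{NP}
W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

\bibitem[Nourdin et~al.(2016)]{NNP}
I.~Nourdin, D.~Nualart, and G.~Peccati. Strong asymptotic independence on Wiener chaos. \emph{Proc. Amer. Math. Soc.}, 144:875--886, 2016. Numbering as in arXiv:1401.2247.

\bibitem[Nualart and Peccati(2005)]{NuP}
D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33:177--193, 2005.

\bibitem[Popov and Teixeira(2015)]{PT}
S.~Popov and A.~Teixeira. Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.}, 17:2545--2593, 2015.

\bibitem[Taqqu(1979)]{Taqqu}
M.~S. Taqqu. Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. verw. Gebiete}, 50:53--83, 1979.

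\bibitem[Vervaat(1972)]{Vervaat}
W.~Vervaat. Functional central limit theorems for processes with positive drift and their inverses. \emph{Z. Wahrsch. verw. Gebiete}, 23:245--253, 1972.

\bibitem[Wu(2003)]{Wu}
W.~B. Wu. Empirical processes of long-memory sequences. \emph{Bernoulli}, 9:809--831, 2003.

\bibitem[Zwingmann and Holzmann(2020)]{ZH}
T.~Zwingmann and H.~Holzmann. Weak convergence of quantile and expectile processes under general assumptions. \emph{Bernoulli}, 26:323--351, 2020.

\end{thebibliography}

\end{document}
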